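# Exact breakdown points of M-quantiles, with extensions to non-convex losses and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an M-quantile of order $\alpha$, computed from $n$ observations in a Hilbert space with a convex loss of linear growth. Konen and Paindaveine found its lower and upper breakdown points when $n(1-\alpha)/2$ is not an integer, and left a gap of $1/n$ otherwise. We close this gap for every such loss and every sample, in Hilbert spaces and in $L^p$ spaces with $1<p<\infty$. The lower breakdown point always equals $\lceil n(1-\alpha)/2\rceil/n$. The upper one exceeds it, by $1/n$, exactly when $n(1-\alpha)/2$ is an integer, the loss is affine on a half-line, and the sample is of an explicit collinear type. We show that the formula for the lower breakdown point holds for all these losses, orders, directions and samples in a Banach space if and only if the space is reflexive and smooth. Finally, we remove convexity. For any continuous, non-decreasing, unbounded loss vanishing only at zero, in any normed space where sample M-quantiles exist, we determine both breakdown points up to at most one observation.

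**Keywords and phrases:** Banach spaces, breakdown point, Huber loss, M-quantiles, modulus of continuity, redescending estimators.

## 1. Introduction

Let $X\neq\{0\}$ be a real normed space. Fix an order $\alpha\in[0,1)$, a direction $u\in X^*$ with $\|u\|=1$, and a loss function $\rho:[0,\infty)\to[0,\infty)$. The M-quantiles of a sample $x=(x_1,\dots,x_n)$ are the minimizers over $X$ of

$$M_x(\mu)=\sum_{i=1}^n H(x_i-\mu),\qquad H(z)=\rho(\|z\|)\Big(1+\alpha\frac{u(z)}{\|z\|}\Big),\quad H(0)=0. \tag{1.1}$$

In a Hilbert space, we identify $u$ with a unit vector. M-quantiles go back to [1], and the form (1.1) is that of [10, 11]. The loss $\rho(t)=t$ gives the spatial quantiles of [3], and $\alpha=0$ gives M-estimators of location. For $\alpha>0$, the function $M_x$ need not be convex even when $\rho$ is.

Since minimizers may not be unique, Konen and Paindaveine [11] split the finite-sample breakdown point of [6] into two notions. The lower one, $\underline{\mathrm{BDP}}$, asks that some minimizer be carried arbitrarily far. The upper one, $\overline{\mathrm{BDP}}$, asks the same of all minimizers. Their main result ([11], Corollary 6.1) concerns Hilbert spaces and convex, piecewise $C^2$ losses. With $a_\rho=\lim_{t\to\infty}\rho(t)/t$, it states that both breakdown points are $1/n$ if $a_\rho=\infty$, and that otherwise

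$$\Big\lceil \frac{n(1-\alpha)}2\Big\rceil\le n\,\underline{\mathrm{BDP}}\le n\,\overline{\mathrm{BDP}}\le\Big\lfloor \frac{n(1-\alpha)}2\Big\rfloor+1. \tag{1.2}$$

Neither breakdown point is determined by (1.2) when $n(1-\alpha)/2$ is an integer. We call this the *critical case*. It includes location estimation with an even sample size.

For $\rho(t)=t$ in a Hilbert space, [12] shows that the barycenter of the set of minimizers attains the left-hand side of (1.2). For the same loss on Hadamard manifolds, Theorem 4.2 of [18] gives the bounds (1.2) and shows that each is attained by some selection of minimizers. A similar gap appears for Huber–Wasserstein barycenters in Theorem 3.11 of [2]. Outside the setting of [11], the asymptotic value $1/2$ is known for medians in Banach spaces [9], for a class of convex losses in Hadamard spaces [17], and for univariate redescending estimators with unbounded loss [8]. Related results are available for functional location [19] and for regression [15]. For Fermat–Weber points under a gauge on $\mathbb R^d$, [4] obtains the value $1/(1+\sigma)$, where $\sigma$ is the asymmetry of the gauge.

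We improve the result of [11] in three ways.

(a) *We settle the critical case.* Let $X$ be a Hilbert space or an $L^p$ space with $1<p<\infty$, and let $\rho$ be convex with $a_\rho<\infty$. Then the first inequality in (1.2) is always an equality. The second is strict if and only if the case is critical, $\rho$ is affine on a half-line, and the sample is *aligned* (Corollary 6.2). For $\alpha>0$, aligned means contained in a line parallel to the unit vector $v$ with $u(v)=1$. For $\alpha=0$, it means that $\dim X=1$, or $n=2$, or all observations coincide.

(b) *We identify the spaces in which the formula holds.* In a Banach space, the first inequality in (1.2) is an equality for all convex losses with $a_\rho<\infty$, all $\alpha$ and $u$, and all samples, if and only if the space is reflexive and smooth (Theorem 6.3).

(c) *We drop convexity.* Let $\rho$ be continuous, non-decreasing and unbounded, and let it vanish only at zero. In any normed space where sample M-quantiles exist, (1.2) holds with $(1-\alpha)/2$ replaced by $1/(1+\Lambda)$, where $\Lambda$ is defined through the increments of the loss (Corollary 6.1). Suppose moreover that $\rho$ is concave on a half-line, as are $\log(1+t^2)$ and $t^q$ with $0<q<1$. In a Hilbert space, both breakdown points then equal $\lceil n(1-\alpha)/2\rceil/n$ at every non-aligned sample (Corollary 6.2).

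Section 2 deals with existence, and Section 3 defines the breakdown points. Section 4 studies the increments of the loss, which take the place of the regular variation arguments of [11]. Sections 5 and 6 give the upper and lower bounds and combine them. Section 7 lists what remains open. Two appendices contain a geometric lemma and an example.

## 2. Existence of sample M-quantiles in normed spaces

Let $\mathcal L$ be the class of continuous, non-decreasing, unbounded functions $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(t)=0$ if and only if $t=0$. Let $\mathcal E\subset\mathcal L$ consist of the losses that are convex or concave on some half-line $[t_0,\infty)$. A loss called simply *convex* or *concave* is a member of $\mathcal L$ with that property on all of $[0,\infty)$. No differentiability is assumed.

For $\rho\in\mathcal E$, the right-derivative of $\rho$ is eventually monotone. It therefore has a limit in $[0,\infty]$, and this limit is $a_\rho=\lim_{t\to\infty}\rho(t)/t$. For all $\rho\in\mathcal L$,

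$$(1-\alpha)\rho(\|z\|)\le H(z)\le(1+\alpha)\rho(\|z\|). \tag{2.1}$$

Write $Q(x)$ for the set of minimizers of $M_x$. We call the pair $(X,\rho)$ *admissible* if $\rho\in\mathcal L$ and $Q(x)\ne\emptyset$ for all $\alpha$, $u$ and all finite samples $x$.

**Proposition 2.1.** *Let $\rho\in\mathcal L$. The pair $(X,\rho)$ is admissible if (i) $X$ is finite-dimensional, or (ii) $X$ is a Hilbert space, or (iii) $X$ is reflexive and $\rho$ is convex.*

*Proof.* The function $M_x$ is continuous and, by (2.1), tends to infinity with $\|\mu\|$. This gives (i).

For (ii), let $V$ be the span of $u,x_1,\dots,x_n$. We may assume that there is a unit vector $e\perp V$. If $\mu'\in V$ and $\mu''\perp V$, then $M_x(\mu'+\mu'')=M_x(\mu'+\|\mu''\|e)$. So it suffices to minimize over $V+\mathbb Re$, and (i) applies.

For (iii), we argue as in Lemma 2.1 of [11]. The map $t\mapsto\rho(t)/t$ extends to a continuous non-decreasing function $\varphi$ on $[0,\infty)$. Hence $H(z)=\varphi(\|z\|)(\|z\|+\alpha u(z))$ is a product of two non-negative weakly lower-semicontinuous functions. Thus $M_x$ is weakly lower-semicontinuous, and the weak compactness of closed balls gives a minimizer. □

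We will use some standard facts on Banach spaces, all found in [14]. The space $X$ is *smooth* if each $z\neq0$ admits a unique norm-one functional $J_z$ with $J_z(z)=\|z\|$. In that case, $J_z$ is the Gâteaux derivative of the norm at $z$. James' theorem states that a Banach space is reflexive if and only if every continuous linear functional attains its norm on the closed unit ball. Hilbert spaces and $L^p$ spaces are reflexive, smooth and strictly convex, so in these spaces exactly one unit vector $v$ satisfies $u(v)=1$. Here and below, $1<p<\infty$.

## 3. Lower and upper breakdown points

Let $B_R$ be the closed ball with center $0$ and radius $R$. Let $\mathcal Y_\ell(x)$ be the set of samples of size $n$ that agree with $x$ in at least $n-\ell$ positions. With $\ell$ ranging over $\{1,\dots,n\}$, put

$$\underline{\mathrm{BDP}}(x)=\min\Big\{\frac\ell n:\ \bigcup_{y\in\mathcal Y_\ell(x)}Q(y)\text{ is unbounded}\Big\},$$

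$$\overline{\mathrm{BDP}}(x)=\min\Big\{\frac\ell n:\ \text{for each }R>0,\text{ some }y\in\mathcal Y_\ell(x)\text{ has }Q(y)\cap B_R=\emptyset\Big\}.$$

Since $Q(x)$ is bounded, these agree with the definitions in [11]. For admissible pairs, $\underline{\mathrm{BDP}}(x)\le\overline{\mathrm{BDP}}(x)$, and the breakdown point of any selection of M-quantiles lies between the two. Neither quantity changes when $x$ is translated or when $\rho$ is multiplied by a positive constant. Throughout, $D=\max_i\|x_i\|$.

## 4. Increments of loss functions

The modulus of continuity of $\rho\in\mathcal L$ is

$$\omega(s)=\sup_{t\ge0}\{\rho(t+s)-\rho(t)\}\ \ge\rho(s).$$

It is non-decreasing and subadditive, so it is either finite everywhere or infinite on $(0,\infty)$. With $\inf\emptyset=\infty$, define its concave majorant by

$$\bar\omega(s)=\inf\{As+B:\ A,B\ge0,\ \omega(r)\le Ar+B\text{ for all }r\ge0\}.$$

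When the parameter moves from $0$ to $\mu$, the largest possible decrease in the loss of one observation is

$$\Omega(\mu)=\sup_{z\in X}\{H(z)-H(z-\mu)\}.$$

The same move increases the loss of an observation at the origin by $H(-\mu)$. We therefore set

$$\Lambda=\limsup_{\|\mu\|\to\infty}\frac{\Omega(\mu)}{H(-\mu)},\qquad \lambda_\rho=\limsup_{s\to\infty}\frac{\omega(s)}{\rho(s)},\qquad\sigma=\frac{1+\alpha}{1-\alpha}.$$

If $H$ is a gauge, then $\Omega=H$, and $\Lambda$ is the asymmetry measure used in [4]. To bound $\Omega$ in general, we need the elementary inequality

$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z\|},\qquad z,z'\ne0. \tag{4.1}$$

**Lemma 4.1.** *Let $\rho\in\mathcal L$. For every unit vector $v$ and every $s>0$,*

$$(1+\alpha u(v))\,\omega(s)\le\Omega(sv)\le(1+\alpha)\,\bar\omega(s)\le2(1+\alpha)\,\omega(s).$$

*In particular,*

$$|H(z)-H(z')|\le4\,\omega(\|z-z'\|)\quad\text{for all }z,z'\in X. \tag{4.2}$$

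*Proof.* For the first inequality, take $z=(t+s)v$ in the definition of $\Omega$. The last one is Stechkin's classical bound ([5], Chapter 2). When $\omega$ is finite, it follows from

$$\omega(r)\le\lceil r/s\rceil\,\omega(s)\le\frac{\omega(s)}s\,r+\omega(s). \tag{4.3}$$

For the middle inequality, let $A,B\ge0$ satisfy $\omega(r)\le Ar+B$ for all $r$. Consider the usual Lipschitz regularization

$$\rho_1(t)=\min_{0\le r\le t}\{\rho(r)+A(t-r)\}.$$

It satisfies $\rho_1(0)=0$, $0\le\rho-\rho_1\le B$, and $0\le\rho_1(t')-\rho_1(t)\le A(t'-t)$ for $t\le t'$. Let $H_1$ be given by (1.1) with $\rho_1$ in place of $\rho$. Then $0\le H-H_1\le(1+\alpha)B$, so it suffices to show that $H_1$ is $(1+\alpha)A$-Lipschitz.

By continuity, we may restrict to points with $0<t=\|z\|\le t'=\|z'\|$. Put $c=u(z)/t$ and $c'=u(z')/t'$. Then

$$H_1(z')-H_1(z)=\xi\,\alpha(c'-c)+\zeta\,(1+\alpha c'),$$

where $\xi=\rho_1(t)\in[0,At]$ and $\zeta=\rho_1(t')-\rho_1(t)\in[0,A(t'-t)]$. The right-hand side is linear in $(\xi,\zeta)$. At the four corners of the rectangle, it takes the values

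$$0,\qquad A\alpha t(c'-c),\qquad A(t'-t)(1+\alpha c'),\qquad A\{t'-t+\alpha u(z'-z)\}.$$

Each has modulus at most $(1+\alpha)A\|z'-z\|$. For the second value, this uses (4.1) and $2\alpha\le1+\alpha$. □

**Proposition 4.1.** *Let $\rho\in\mathcal L$.*

*(i) We have $\sigma\lambda_\rho\le\Lambda\le2\sigma\lambda_\rho$.*

*(ii) If $\alpha=0$, or $\dim X=1$, or $\limsup_{t\to\infty}\rho(t)/t>0$, then $\Lambda=\sigma\lambda_\rho$.*

*(iii) If $\rho\in\mathcal E$, then $\Lambda=\sigma$ when $a_\rho<\infty$, and $\Lambda=\infty$ when $a_\rho=\infty$.*

*Proof.* (i) We have $H(-sv)=(1-\alpha u(v))\rho(s)$, and $u(v)$ can be taken arbitrarily close to $1$. Lemma 4.1 therefore gives

$$\sigma\lambda_\rho\le\Lambda\le\sigma\limsup_{s\to\infty}\frac{\bar\omega(s)}{\rho(s)}\le2\sigma\lambda_\rho. \tag{4.4}$$

(ii) We may assume that $\omega$ is finite. In the first two cases, it is enough to check that $H(z)-H(z')\le(1+\alpha)\omega(\|z-z'\|)$. This is clear if $\alpha=0$, or if $z$ and $z'$ lie on the same ray from the origin. If they lie on opposite rays, it follows from $H(z)\le(1+\alpha)\rho(\|z-z'\|)$.

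In the third case, let $A_0=\inf_{s>0}\omega(s)/s$. By (4.3), $\limsup_{r\to\infty}\bar\omega(r)/r\le A_0$. Since $\bar\omega\ge\rho$, this forces $A_0>0$. Since $\omega(r)\ge A_0r$, it also gives $\bar\omega(r)/\omega(r)\to1$, and (4.4) concludes.

(iii) If $a_\rho=\infty$, then $\omega$ is infinite by (4.3), so $\Lambda=\infty$. Otherwise, by (4.4) and $\lambda_\rho\ge1$, it suffices to prove that $\limsup_{s\to\infty}\bar\omega(s)/\rho(s)\le1$.

Suppose that $a_\rho>0$, and let $\varepsilon>0$. The loss is $(a_\rho+\varepsilon)$-Lipschitz on some half-line $[t_\varepsilon,\infty)$. Hence $\bar\omega(s)\le(a_\rho+\varepsilon)s+\rho(t_\varepsilon)$, which gives the claim.

Suppose that $a_\rho=0$. As $\rho$ is unbounded, it is not eventually convex, so it is concave on some $[t_0,\infty)$. Considering $t\le t_0$ and $t\ge t_0$ separately gives $\omega(s)\le\rho(t_0+s)$. This majorant is concave, non-negative and non-decreasing in $s$. Its supporting lines show that

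$$\bar\omega(s)\le\rho(t_0+s)\le\rho(s)+\omega(t_0),\qquad s>0, \tag{4.5}$$

and the claim follows because $\rho$ is unbounded. □

Appendix B shows that $\Lambda>\sigma\lambda_\rho$ can occur.

## 5. Upper bound

We begin with a bound that applies to all losses in $\mathcal L$.

**Theorem 5.1.** *Let $(X,\rho)$ be admissible, and let $\ell\in\{1,\dots,n\}$ satisfy $\ell\Lambda>n-\ell$. Then $\overline{\mathrm{BDP}}(x)\le\ell/n$ for every sample $x$.*

*Proof.* Fix $R>0$. Assume first that $\omega$ is finite. Choose $\Lambda'<\Lambda$ with $\ell\Lambda'>n-\ell$. There are sequences $(\mu_q)$ and $(z_q)$ with $\|\mu_q\|\to\infty$ and

$$H(z_q)-H(z_q-\mu_q)\ge\Lambda'H(-\mu_q).$$

Form $y$ by replacing $\ell$ observations with $z_q$. By (4.2),

$$\inf_{B_R}M_y\ge\ell H(z_q)-4n\omega(R),\qquad M_y(\mu_q)\le\ell H(z_q-\mu_q)+(n-\ell)H(-\mu_q)+4n\omega(D).$$

Hence $\inf_{B_R}M_y-M_y(\mu_q)\ge(\ell\Lambda'-n+\ell)H(-\mu_q)-O(1)$, which tends to infinity. So $Q(y)\cap B_R=\emptyset$ for large $q$.

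Assume now that $\omega$ is infinite. Fix any unit vector $v$ and let $T=4R/(1-\alpha)$. For $t\ge T$, form $y$ by replacing $x_1$ with $(t+R)v$. By (4.1),

$$\inf_{B_R}M_y\ge\rho(t)\Big(1+\alpha u(v)-\frac{2R}t\Big),\qquad M_y((R+T)v)=\rho(t-T)(1+\alpha u(v))+(1-\alpha)C,$$

where $C\ge0$ does not depend on $t$. If $Q(y)$ meets $B_R$, it follows that

$$\rho(t)-\rho(t-T)\le C+\frac{T\rho(t)}{2t}. \tag{5.1}$$

Suppose that (5.1) holds for all $t\ge T$. Taking $t=jT$ gives $\rho(jT)\le2Cj$ by induction on $j$. Hence $\rho(t)/t\le4C/T$ for $t\ge T$. Substituting this into (5.1) yields $\omega(T)\le3C$, a contradiction. So $Q(y)\cap B_R=\emptyset$ for some $t$. □

For convex $\rho$, the left-hand side of (5.1) is at least $T\rho(t)/t$. If $a_\rho=\infty$, then (5.1) fails for all large $t$. Thus one observation moving to infinity along *any* ray from the origin sends all M-quantiles to infinity. In [11], this is obtained for the direction $u$, and for other directions under a stronger growth condition.

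We turn to the critical case. Let $\rho\in\mathcal E$ with $a=a_\rho<\infty$, and suppose that $k=n(1-\alpha)/2$ is an integer. Put $m=n-k$ and

$$\kappa=k(1+\alpha)=m(1-\alpha).$$

The linear contributions of $k$ outliers and of $m$ retained observations now cancel. To describe what remains, define

$$h(t)=\rho(t)-at,\qquad \eta(t)=h(t)/t,\quad\eta(0)=0,\qquad N(z)=\|z\|-u(z).$$

As $t\to\infty$, we have $\eta(t)\to0$, and $h(t+s)-h(t)\to0$ uniformly over bounded $s$. The function $N$ is subadditive and positively homogeneous, with $0\le N(z)\le2\|z\|$. Let

$$h_*=\inf h\in[-\infty,0],\qquad Z=\{t\ge0:h(t)=h_*\}.$$

**Lemma 5.1.** *In this setting, let $I$ be a set of $m$ indices, and let $y_i=x_i$ for $i\in I$. Then $M_y$ differs by a constant from*

$$F(\mu)=\sum_{i\in I}K(\mu-x_i)+\sum_{j\notin I}L(y_j-\mu),$$

*where*

$$K(z)=(1-\alpha)h(\|z\|)+\{a+\alpha\eta(\|z\|)\}N(z),$$

$$L(z)=(1+\alpha)h(\|z\|)+\{a-\alpha\eta(\|z\|)\}N(z).$$

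*Moreover,*

$$K(z)\ge(1-\alpha)\{h(\|z\|)+aN(z)\}, \tag{5.2}$$

*and, for $z\neq0$,*

$$L(z)-aN(z)=h(\|z\|)\big(1+\alpha u(z)/\|z\|\big). \tag{5.3}$$

*Proof.* Substituting $\rho(t)=at+h(t)$ and $u(z)=\|z\|-N(z)$ gives

$$H(-z)=K(z)+(1-\alpha)a\,u(z),\qquad H(z)=L(z)+(1+\alpha)a\,u(z),$$

as well as (5.3). In $M_y-F$, the coefficient of $u(\mu)$ is $a\{m(1-\alpha)-k(1+\alpha)\}=0$. Inequality (5.2) follows from $\eta\ge-a$. □

The next result shows that resisting $k$ outliers forces a rigid configuration. Its proof compares a point near the data with a point near the outliers, in the spirit of the equivariance bound of [13].

**Theorem 5.2.** *Let $X$ be reflexive and smooth, and let $(X,\rho)$ be admissible, with $\rho\in\mathcal E$ and $a_\rho<\infty$. Suppose that $k=n(1-\alpha)/2$ is an integer and that $\overline{\mathrm{BDP}}(x)>k/n$. Then, for each set $I$ of $m$ indices, there exists $\mu_0\in X$ such that*

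$$N(\mu_0-x_i)=0\quad\text{and}\quad\|\mu_0-x_i\|\in Z\qquad\text{for all }i\in I. \tag{5.4}$$

*Proof.* By reflexivity, there is a unit vector $v$ with $u(v)=1$. By smoothness, $u=J_v$. Hence, for each $z\in X$,

$$N(sv-z)=s\big(\|v-z/s\|-1\big)+u(z)\to0\quad\text{as }s\to\infty. \tag{5.5}$$

Put $y_j=rv$ for $j\notin I$. By assumption, there is an $R$ such that, for every $r$, the corresponding function $F$ has a minimizer $\mu_r\in B_R$. We have $\big|\|rv-\mu_r\|-r\big|\le R$ and $0\le N(rv-\mu_r)\le2R$. Therefore, as $r\to\infty$,

$$F(\mu_r)\ge\sum_{i\in I}K(\mu_r-x_i)+\kappa h(r)-o(1).$$

On the other hand, for each fixed $\tau\ge0$, (5.5) gives

$$F((r-\tau)v)=\kappa h(r)+\kappa h(\tau)+o(1).$$

Comparing the two displays and taking the infimum over $\tau$, we obtain

$$\limsup_{r\to\infty}\sum_{i\in I}K(\mu_r-x_i)\le\kappa h_*.$$

Since $K$ is bounded on bounded sets, $h_*$ is finite. By (5.2),

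$$\sum_{i\in I}\big\{h(\|\mu_r-x_i\|)-h_*+aN(\mu_r-x_i)\big\}\to0.$$

Pass to a sequence $r\to\infty$ along which $\mu_r$ converges weakly to some $\mu_0$ and each $\|\mu_r-x_i\|$ converges to some $t_i$. Continuity of $h$ gives $t_i\in Z$.

We also have $N(\mu_r-x_i)\to0$. This is immediate if $a>0$. If $a=0$, then $h=\rho$ and $Z=\{0\}$, so $\|\mu_r-x_i\|\to0$. Consequently,

$$t_i=u(\mu_0-x_i)\le\|\mu_0-x_i\|\le t_i,$$

where the last step uses the weak lower-semicontinuity of the norm. This proves (5.4). □

For $\rho(t)=t$, the sum $\sum_{i\in I}K(\mu-x_i)$ is the objective function of a spatial quantile of order one. Condition (5.4) is then the collinearity exception familiar from the theory of extreme spatial quantiles [7, 16].

If $\rho$ is convex, then $h$ is non-increasing, and $\eta$ is non-decreasing on $(0,\infty)$ with values in $[-a,0]$. Thus $Z$ is a half-line $[t_0,\infty)$ if $\rho$ is affine on a half-line, and $Z$ is empty otherwise.

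**Corollary 5.1.** *Let $X$ be reflexive and smooth, let $\rho$ be convex with $a_\rho<\infty$, and suppose that $k=n(1-\alpha)/2$ is an integer. Then $\underline{\mathrm{BDP}}(x)\le k/n$ for every $x$. If $\rho$ is not affine on any half-line, then also $\overline{\mathrm{BDP}}(x)\le k/n$.*

*Proof.* The pair is admissible by Proposition 2.1. The second claim follows from Theorem 5.2, since $Z=\emptyset$.

For the first claim, we may assume that $\overline{\mathrm{BDP}}(x)>k/n$. Fix $I$, and take $\mu_0$ as in (5.4) and $v$ as in the proof above. Then $Z=[t_0,\infty)$. Since $K\ge(1-\alpha)h_*$ and $L\ge(1+\alpha)h_*$, we have $F\ge2\kappa h_*$ whatever the outliers are.

For $r>0$, put $\mu=\mu_0+rv$, and let $y_j=\mu+t_0v$ for $j\notin I$. For $i\in I$, subadditivity gives $N(\mu-x_i)=0$, and so $\|\mu-x_i\|=u(\mu-x_i)\ge t_0$. Hence $F(\mu)=2\kappa h_*$, which shows that $\mu\in Q(y)$. As $r$ is arbitrary, the claim follows. □

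## 6. Lower bound

The counterpart of Theorem 5.1 is obtained by comparison with a fixed point, as in [8, 13].

**Theorem 6.1.** *Let $\rho\in\mathcal L$, and let $\ell\ge1$ satisfy $\ell\Lambda<n-\ell$. Then $\underline{\mathrm{BDP}}(x)>\ell/n$ for every sample $x$.*

*Proof.* Since $\Lambda$ is finite, so is $\omega$. By (4.2), $H(x_i-\mu)-H(x_i)\ge H(-\mu)-8\omega(D)$. Hence, for all $y\in\mathcal Y_\ell(x)$,

$$M_y(\mu)-M_y(0)\ge(n-\ell)H(-\mu)-\ell\,\Omega(\mu)-8n\omega(D).$$

The right-hand side does not depend on $y$ and tends to infinity with $\|\mu\|$. So a single ball contains all the sets $Q(y)$. □

Theorems 5.1 and 6.1 and Proposition 4.1 immediately give the following result.

**Corollary 6.1.** *For every admissible pair $(X,\rho)$ and every sample $x$,*

$$\Big\lceil\frac n{1+\Lambda}\Big\rceil\le n\,\underline{\mathrm{BDP}}(x)\le n\,\overline{\mathrm{BDP}}(x)\le\Big\lfloor\frac n{1+\Lambda}\Big\rfloor+1.$$

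*The asymptotic breakdown point is therefore $1/(1+\Lambda)$. It never exceeds $(1-\alpha)/2$, and it is positive if and only if $\lambda_\rho<\infty$. If $\rho\in\mathcal E$, then (1.2) holds when $a_\rho<\infty$, and both breakdown points equal $1/n$ when $a_\rho=\infty$.*

Without convexity, the growth rate of the loss no longer determines robustness. Fix $A\ge1$, and let $\rho$ have slope $A$ on the intervals $[2^j,2^j+j]$, $j\ge1$, and slope $1$ elsewhere. Then $\rho(t)/t\to1$, while $\omega(s)=As$. By Proposition 4.1(ii), the asymptotic breakdown point is $1/(1+\sigma A)$, which can be any number in $(0,(1-\alpha)/2]$.

We now describe the samples that can resist the critical number of outliers.

**Definition 6.1.** *Let $X$ be a Hilbert space or an $L^p$ space, and let $v$ be the unit vector with $u(v)=1$. For $\alpha>0$, a sample is* aligned *if it lies on a line parallel to $v$. For $\alpha=0$, it is* aligned *if $\dim X=1$, or $n=2$, or $x_1=\dots=x_n$.*

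The next result does not reduce to a univariate statement, because the outliers may lie anywhere in $X$. First-order conditions do not suffice either, since the objective function need not be convex.

**Theorem 6.2.** *Let $X$ be a Hilbert space or an $L^p$ space, and let $\rho$ be convex and affine on a half-line. If $k=n(1-\alpha)/2$ is an integer and $x$ is aligned, then $\overline{\mathrm{BDP}}(x)>k/n$.*

*Proof.* Normalize $\rho$ so that $a=1$, and write $Z=[t_0,\infty)$ and $b=-h_*\ge0$. Let $y\in\mathcal Y_k(x)$, and let $I$ be a set of $m$ indices on which $y$ agrees with $x$. We show that $Q(y)$ meets a ball that does not depend on $y$.

*Case $\alpha=0$.* Here $m=k$. Take $\mu\in Q(y)$. Suppose first that the points $x_i$, $i\in I$, all equal some $x_0$. If $\|\mu-x_0\|>t_0$, move $\mu$ straight towards $x_0$ until its distance from $x_0$ is $t_0$. Each of the $k$ retained terms of $M_y$ decreases by the distance travelled. Each of the other $k$ terms increases by at most that distance, because $\rho$ is $1$-Lipschitz. Hence $Q(y)$ meets $B_{D+t_0}$. If $\dim X=1$, the same argument applies on moving $\mu$ to the nearest point of $B_{D+t_0}$.

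*Case $\alpha>0$.* After a translation, $x_i=-s_iv$ with $t_0\le s_i\le D$. We first control the outliers by proving that

$$L(z+\mu)-L(z)\le(1+\alpha)N(\mu)\qquad\text{for all }z\in X\text{ and }\|\mu\|\ge2b. \tag{6.1}$$

Suppose that $\|z+\mu\|\ge\|z\|$. Then $h(\|z+\mu\|)\le h(\|z\|)$. Also, the subadditivity of $N$, the monotonicity of $\eta$ and the bound $\eta\ge-1$ give

$$\{1-\alpha\eta(\|z+\mu\|)\}N(z+\mu)\le\{1-\alpha\eta(\|z\|)\}N(z)+(1+\alpha)N(\mu).$$

This proves (6.1) for such $z$. Suppose instead that $\|z+\mu\|<\|z\|$. Then

$$N(z+\mu)-N(z)\le-u(\mu)=N(\mu)-\|\mu\|.$$

By (5.3), $-2b\le L-N\le0$. Hence $L(z+\mu)-L(z)\le N(\mu)-\|\mu\|+2b\le N(\mu)$, and (6.1) holds again.

Next we control the retained observations. We have $K(s_iv)=(1-\alpha)h_*$, and $\eta(t)\ge-b/t$ for $t>0$. For $\|\mu\|>D+b$, Lemma A.1 therefore gives

$$K(\mu+s_iv)-K(s_iv)\ge\Big(1-\frac b{\|\mu\|-D}\Big)N(\mu+s_iv)\ge\theta(\|\mu\|)N(\mu), \tag{6.2}$$

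where $\theta(r)=\{1-b/(r-D)\}(1-D/r)^C\to1$ as $r\to\infty$.

Since $\alpha>0$, we can choose $R>D+2b$ such that $\theta\ge1-\alpha$ on $[R,\infty)$. Apply (6.1) with $z=y_j-\mu$ and combine it with (6.2). For $\|\mu\|\ge R$, this yields

$$F(\mu)-F(0)\ge\{m(1-\alpha)-k(1+\alpha)\}N(\mu)=0.$$

If $Q(y)$ contains a point outside $B_R$, it therefore also contains $0$. As $Q(y)$ is non-empty, it meets $B_R$ in all cases. □

The assumptions on the space in Corollary 5.1 cannot be weakened.

**Theorem 6.3.** *For a Banach space $X$, the following are equivalent.*

*(i) $X$ is reflexive and smooth.*

*(ii) $\underline{\mathrm{BDP}}(x)=\lceil n(1-\alpha)/2\rceil/n$ for every convex $\rho$ with $a_\rho<\infty$, every $\alpha$ and $u$, and every finite sample $x$.*

*Proof.* That (i) implies (ii) follows from Proposition 2.1 and Corollaries 5.1 and 6.1. If (i) fails, we construct an example with $k=n(1-\alpha)/2=1$ in which one outlier leaves all M-quantiles in a fixed ball.

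*Suppose that $X$ is not reflexive.* By James' theorem, $u$ can be chosen so that $N(\mu)>0$ for all $\mu\ne0$. Take $\rho(t)=t$, $n=3$, $\alpha=1/3$ and $x=(0,0,0)$. For any outlier $z$ and any $\mu\neq0$,

$$F(\mu)=2N(\mu)+N(z-\mu)\ge N(\mu)+N(z)>F(0).$$

Hence $Q(y)=\{0\}$ for all $y\in\mathcal Y_1(x)$.

*Suppose that $X$ is not smooth.* There are a unit vector $v$ and distinct norm-one functionals $f_1,f_2$ with $f_1(v)=f_2(v)=1$. Put $u=(f_1+f_2)/2$ and $g=(f_1-f_2)/2$. Then $\|u\|=1$, $N(v)=0$ and $N\ge|g|$. Pick $e$ with $g(e)\ne0$, and let

$$S(\mu)=N(\mu)+N(\mu-e),\qquad\delta=\inf_XS\ge|g(e)|>0.$$

Choose $w$ with $S(w)\le9\delta/8$. By homogeneity, we may shrink $e$ and $w$ by a common factor so that $\|w\|\le1/2$ and $\|w-e\|\le1/2$. Put $\mu_0=w+3v/2$. Then $S(\mu_0)\le9\delta/8$, and both $\|\mu_0\|$ and $\|\mu_0-e\|$ lie in $[1,2]$.

Let $\rho$ be the Huber loss, equal to $t^2/2$ on $[0,1]$ and to $t-1/2$ on $[1,\infty)$. Then $a=1$, $h_*=-1/2$, and $\eta(t)=-1/(2t)$ for $t\ge1$. Let $x$ consist of $q\ge5$ copies of $0$ and $q$ copies of $e$, and take $\alpha=1-1/q$. Thus $k=1$ and $\alpha\ge4/5$.

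Write $\tilde K=K-(1-\alpha)h_*\ge0$ and $P(\mu)=\tilde K(\mu)+\tilde K(\mu-e)$. Since $\|e\|\le1$, we have, for $\|\mu\|\ge11$,

$$P(\mu_0)\le\Big(1-\frac\alpha4\Big)\frac{9\delta}8\le\frac{9\delta}{10},\qquad P(\mu)\ge\frac{19}{20}S(\mu).$$

Replace one observation with an arbitrary $z$, and consider $F(\mu)-F(\mu_0)$ for $\|\mu\|\ge11$. The retained observations form $q-1$ pairs $\{0,e\}$ and one single point. Each pair contributes $P(\mu)-P(\mu_0)\ge S(\mu)/20$. The single point contributes at least $-P(\mu_0)\ge-\delta$. By (5.3), the outlier contributes

$$L(z-\mu)-L(z-\mu_0)\ge-N(\mu-\mu_0)-1\ge-S(\mu)-5.$$

Altogether,

$$F(\mu)-F(\mu_0)\ge\Big(\frac{q-1}{20}-1\Big)S(\mu)-\delta-5.$$

Since $S\ge\delta>0$ and $\delta$ does not depend on $q$, a large $q$ makes this positive for all $\|\mu\|\ge11$. Then $Q(y)\subset B_{11}$ for all $y\in\mathcal Y_1(x)$. □

We can now state the exact breakdown points. By Proposition 2.1, the admissibility assumption below is automatic when $X$ is a Hilbert space or $\rho$ is convex.

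**Corollary 6.2.** *Let $X$ be a Hilbert space or an $L^p$ space with $1<p<\infty$. Let $(X,\rho)$ be admissible, with $\rho\in\mathcal E$, and put $k=\lceil n(1-\alpha)/2\rceil$.*

*(i) If $a_\rho=\infty$, then $\underline{\mathrm{BDP}}(x)=\overline{\mathrm{BDP}}(x)=1/n$.*

*(ii) Let $a_\rho<\infty$. If $n(1-\alpha)/2$ is not an integer, or if $x$ is not aligned, then*

$$\underline{\mathrm{BDP}}(x)=\overline{\mathrm{BDP}}(x)=k/n.$$

*(iii) Let $a_\rho<\infty$, let $n(1-\alpha)/2$ be an integer, and let $x$ be aligned. If $\rho$ is convex or concave, then $\underline{\mathrm{BDP}}(x)=k/n$ and*

$$\overline{\mathrm{BDP}}(x)=\begin{cases}(k+1)/n&\text{if }\rho\text{ is convex and affine on a half-line},\\(k+1)/n&\text{if }\rho\text{ is concave, and }n=2\text{ or }x_1=\dots=x_n,\\k/n&\text{otherwise.}\end{cases}$$

*Proof.* Corollary 6.1 gives (i) and the non-critical part of (ii). In the critical case, it shows that both breakdown points belong to $\{k/n,(k+1)/n\}$. In that case $m\ge2$ unless $n=2$, and $n=2$ forces $\alpha=0$.

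Suppose that $x$ is not aligned. If $\alpha>0$, some difference $x_i-x_j$ lies outside $\mathbb Rv$. If $\alpha=0$, the objective function does not involve $u$, so we can arrange the same by choosing a suitable unit vector $v$ and taking $u=J_v$. By strict convexity, $N$ vanishes only on the ray $[0,\infty)v$. Hence (5.4) fails for any $I$ containing $i$ and $j$, and Theorem 5.2 completes the proof of (ii).

For convex $\rho$, part (iii) follows from Corollary 5.1 and Theorem 6.2. It remains to treat a concave, non-linear $\rho$. Then $h$ is concave, non-decreasing and not identically zero, so $Z=\{0\}$. If $n\neq2$ and two observations differ, then (5.4) fails for a set $I$ containing both indices. Both breakdown points are then $k/n$.

Otherwise, any $m$ retained observations coincide, and we translate their common value to $0$. Lemma 4.1 and (4.5), with $t_0=0$, give $\Omega(\mu)\le(1+\alpha)\rho(\|\mu\|)$. For any choice of outliers, (2.1) then yields

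$$M_y(\mu)-M_y(0)\ge mH(-\mu)-k\,\Omega(\mu)\ge0.$$

So $Q(y)$ always contains one of the original observations, and $\overline{\mathrm{BDP}}(x)=(k+1)/n$. If all $k$ outliers are placed at $rv$, then $M_y(rv)=\kappa\rho(r)=M_y(0)$. Hence $rv\in Q(y)$ for every $r>0$, and $\underline{\mathrm{BDP}}(x)=k/n$. □

## 7. Final comments

Corollary 6.2 determines both breakdown points for every loss, order, direction and sample considered in [11]. If the data are not collinear, the two coincide, so the breakdown point does not depend on which minimizer is selected. For losses such as $\sqrt{1+t^2}-1$ and $\log\cosh t$, they coincide at all samples. For the Huber loss, they differ exactly at aligned samples in the critical case.

In the wider setting of this paper, the one-observation gap of Corollary 6.1 is not closed everywhere. When $n/(1+\Lambda)$ is a positive integer, it remains for losses outside $\mathcal E$, and at aligned samples for losses in $\mathcal E$ that are neither convex nor concave. Beyond Hilbert and $L^p$ spaces, our information on the critical case is limited to Theorems 5.2 and 6.3 and Corollary 5.1. Bounded losses are not treated. Their breakdown point depends on the sample already in the univariate location problem [8].

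## Appendix A: An auxiliary result

The following lemma was used in the proof of Theorem 6.2.

**Lemma A.1.** *Let $X$ be a Hilbert space or an $L^p$ space, and let $v$ be the unit vector with $u(v)=1$. There is a constant $C>0$, depending only on $X$, such that*

$$N(\mu+sv)\ge\Big(1-\frac s{\|\mu\|}\Big)^CN(\mu)\qquad\text{for }0\le s<\|\mu\|.$$

*Proof.* We first show that, for all unit vectors $z$,

$$1-J_z(v)\le C\{1-J_v(z)\}. \tag{A.1}$$

In a Hilbert space, this holds with $C=1$. In $L^p$, consider the Bregman divergence

$$\beta(s,t)=\frac{|s|^p}p-\frac{|t|^p}p-|t|^{p-1}\operatorname{sgn}(t)(s-t),$$

which is positive for $s\ne t$. Off the diagonal, the ratio $\beta(s,t)/\beta(t,s)$ is continuous and homogeneous of degree zero. By Taylor's formula, it tends to $1$ at the two diagonal points of the unit circle. It is therefore bounded by some $C$. Since $\int\beta(z,v)=1-J_v(z)$ and $\int\beta(v,z)=1-J_z(v)$, we obtain (A.1).

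Now let $f(s)=N(\mu+sv)$ for $0\le s<\|\mu\|$. Since $u=J_v$, (A.1) gives

$$f'(s)=J_{\mu+sv}(v)-1\ge-\frac{Cf(s)}{\|\mu+sv\|}\ge-\frac{Cf(s)}{\|\mu\|-s}.$$

Hence $s\mapsto f(s)(\|\mu\|-s)^{-C}$ is non-decreasing, which proves the lemma. □

## Appendix B: A breakdown point that depends on the dimension

For losses in $\mathcal E$, the asymptotic breakdown point is the same for all admissible pairs with a given loss. This fails in $\mathcal L$, so $\Lambda$ cannot be replaced by $\sigma\lambda_\rho$ in Corollary 6.1.

**Proposition B.1.** *There exists $\rho\in\mathcal L$ whose asymptotic breakdown point is $(1-\alpha)/2$ on the real line and at most $(1-\alpha)/(2+\alpha)$ in every Hilbert space of dimension at least two.*

*Proof.* For $j\ge1$, let $\varepsilon_j=1/(j+2)$ and $E_j=[0,\varepsilon_j]\cup[1,1+\varepsilon_j]$. Put $\phi_j(t)=|E_j\cap[0,t]|/\varepsilon_j$, where $|\cdot|$ denotes Lebesgue measure. An interval of length $s\le1$ meets $E_j$ in measure at most $\min(s,\varepsilon_j)$. An interval of length $s>1$ therefore meets it in measure at most $\min(\varepsilon_j+s-1,2\varepsilon_j)$. Both bounds equal $\varepsilon_j\phi_j(s)$, so $\phi_j$ is subadditive.

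Define $s_1=1$, $s_j=2^jj!\,s_{j-1}/\varepsilon_j$ for $j\ge2$, and

$$\rho(t)=\sum_{j\ge1}j!\,\phi_j(t/s_j).$$

Since $\phi_j(t)\le\min(2,t/\varepsilon_j)$, the series converges locally uniformly, and

$$\sup_{t\le2s_j}\big|\rho(t)-j!\,\phi_j(t/s_j)\big|\le2\sum_{i<j}i!+1=o(j!). \tag{B.1}$$

Thus $\rho\in\mathcal L$. It is subadditive, so $\omega=\rho$ and $\lambda_\rho=1$. Proposition 4.1(ii) and Corollary 6.1 give the claim on the real line.

In a Hilbert space of dimension at least two, write $z_j=s_j(1+\varepsilon_j)u$ as $\mu_j+w_j$, with $\mu_j\perp w_j$ and $\|\mu_j\|=s_j$. Then

$$\frac{\|w_j\|}{s_j}=\sqrt{2\varepsilon_j+\varepsilon_j^2}\in[\varepsilon_j,1],\qquad\frac{u(w_j)}{\|w_j\|}\to0,\qquad\frac{u(\mu_j)}{\|\mu_j\|}\to1.$$

By (B.1), $H(z_j)/j!\to2(1+\alpha)$, $H(w_j)/j!\to1$ and $H(-\mu_j)/j!\to1-\alpha$. Hence $\Lambda\ge(1+2\alpha)/(1-\alpha)$, and Corollary 6.1 completes the proof. □
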